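# Tight trade-offs between settling time and privacy in average consensus with additive obfuscation signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much privacy additive obfuscation can give the continuous-time Laplacian average consensus algorithm when the network may be designed freely. We assume that the edge weights are fixed, and that the eavesdropper knows them and the constants in the admissibility conditions. Leakage is the fraction of the variance of a reference value that the eavesdropper can remove whatever signals are used. For $N$ agents and a degree-normalized settling time of at most $T$, with $T$ above an absolute constant, we show that (a) the least worst-case leakage to one internal eavesdropper is of order $\max\{1/T,1/N\}$ over strongly connected, weight-balanced digraphs; (b) it is of order $\max\{1/\sqrt T,1/N\}$ over undirected graphs, and also, over either class, for an external eavesdropper that intercepts two agents. We also show that (c) the asymptotic convergence rate of digraphs obeys no such law: very large digraphs of high degree can have a nearly optimal rate and arbitrarily small internal leakage.

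## I. Introduction

Average consensus lets a network compute the mean of its agents' reference values without a central unit. When these values are sensitive, each agent can disturb its dynamics and its broadcast with signals that leave the limit unchanged. This requires no keys and no private channels.

Rezazadeh and Kia [1] characterized the admissible signals over strongly connected, weight-balanced digraphs. They proved that a fully informed eavesdropper can identify an agent's value if and only if it hears that agent and everyone that agent hears. They also listed topologies in which no agent is identifiable, and pointed to rewiring as a way to obtain privacy. However, an unidentifiable value may still be estimated well, and rewiring changes the speed of the algorithm. We ask how much can be hidden by the best signals on the best network of a given speed.

*Literature review:* Zero-sum perturbations were studied in discrete time by Manitara and Hadjicostis [2] and by Mo and Murray [3]. For a given undirected graph, [3] identifies a subspace of the reference values that is always disclosed. Our Lemma 3.1 is the counterpart of that result for the setting of [1]. Esteki and Kia [4] obtain the neighborhood condition of [1] with a different algorithm. Differential privacy protects against stronger eavesdroppers but gives up the exact average [5].

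The protocols in [6], [7] send different secret messages to different neighbors, which the broadcast model of [1] does not allow. The trade-off in [7] relates noise variance to convergence time on a fixed graph. To our knowledge, no earlier work bounds the leakage of all topologies in terms of their speed.

Our tools have several precedents. Conditional variance is used as a privacy measure in [8]. Identity (8) below extends the biharmonic Foster theorem [9] to digraphs. Lemma 7.1 is a weighted, directed relative of the hitting-time bound of Oliveira and Peres [10]. Mehta and Schulman [11] constructed poorly expanding doubly stochastic matrices whose nontrivial eigenvalues all vanish. Privacy needs more than a bottleneck, because it imposes a condition at every agent. Our construction uses de Bruijn digraphs, and was suggested by Berg's approximation of normal operators by weighted shifts [12].

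*Statement of contributions:* For fixed public weights and public admissibility constants, we find the least worst-case leakage of an $N$-agent network with normalized settling time at most $T$. Up to absolute constant factors, and for $T$ above an absolute constant, it is as follows.

| Eavesdropper | Undirected graphs | Weight-balanced digraphs |
|---|---|---|
| One internal agent | $\max\{T^{-1/2},N^{-1}\}$ | $\max\{T^{-1},N^{-1}\}$ |
| External, two intercepted agents | $\max\{T^{-1/2},N^{-1}\}$ | $\max\{T^{-1/2},N^{-1}\}$ |

The lower bounds allow arbitrary degrees, weights and locally chosen admissible signals. In the matching networks, each agent hears at most six others. Directed links therefore give a quadratic gain in speed against an internal eavesdropper, and no more.

We then construct digraphs whose normalized asymptotic rate is at least $1-\gamma$, for any fixed $\gamma\in(0,1)$, while their internal leakage tends to zero. No network has a rate above $N/(N-1)$, and undirected graphs of constant rate have leakage bounded away from zero.

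## II. Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_\infty$ for the largest absolute row sum of a matrix. The standard basis vectors are $e_i$, and $h(i)$ is the $i$th entry of $h$. The orthogonal projection onto the all-ones vector $\mathbf 1$ is $J$. Inequalities between matrices are entrywise.

*Graph theory:* A *network* is a strongly connected, weight-balanced digraph on $N\ge3$ agents, with adjacency matrix $A=[\mathsf a_{ij}]\ge 0$. If $\mathsf a_{ij}>0$, then $j$ is an out-neighbor of $i$, and we say that $i$ *hears* $j$. The degree of $i$ is $d^i=\sum_j\mathsf a_{ij}=\sum_j\mathsf a_{ji}$, and $\bar d$ is the average degree.

We set $D=\operatorname{Diag}(d^i)$ and $L=D-A$. The matrix $e^{-Lt}$ is doubly stochastic. The pseudoinverse $L^\dagger=\int_0^\infty(e^{-Lt}-J)\,dt$ satisfies $L^\dagger L=LL^\dagger=I-J$. If $\hat\lambda_2$ is the second smallest eigenvalue of $(L+L^\top)/2$, then $\|e^{-Lt}-J\|\le e^{-\hat\lambda_2t}$.

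We use two published facts about simple undirected graphs.

- **(F1)** There is $c_0>0$ such that, for every $N\ge5$, some 4-regular graph on $N$ vertices has $\hat\lambda_2\ge c_0$. This follows from [13].
- **(F2)** If two graphs on $N$ vertices have maximum degrees satisfying $2\Delta_1\Delta_2<N$, they can be placed on one vertex set with no common edge [14].

## III. Problem formulation

Consider the algorithm of [1],
$$
\dot x^i=-\sum\nolimits_j\mathsf a_{ij}(x^i-y^j)+f^i,\qquad y^i=x^i+g^i,\qquad x^i(0)=r^i, \tag{1}
$$
in which agent $i$ broadcasts $y^i$. Essentially bounded signals $f^i,g^i$ are *locally chosen admissible signals* if
$$
\lim_{t\to\infty}\int_0^t(f^i+d^ig^i)\,ds=\beta^i,\qquad 
\lim_{t\to\infty}\int_0^te^{-(t-s)}g^i(s)\,ds=\alpha, \tag{2}
$$
with $\sum_i\beta^i=0$. Every $x^i$ then converges to the average $\bar r$ of the reference values [1, Theorems 3.1 and 3.2]. Agents that do not coordinate use $\alpha=\beta^i=0$.

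**Definition 1** (Eavesdropper). An eavesdropper knows $A$, $\alpha$ and all $\beta^i$, as in Case 1 of [1]. It records $y^j$ for all $j$ in a nonempty set $\mathcal O$. For an internal eavesdropper $v$, this set is $\mathcal O_v$, consisting of $v$ and its out-neighbors. Agent $v$ also knows its own variables.

Define
$$
\mathcal W_{\mathcal O}=\{h\in\mathbb R^N:\ (L^\top h)(k)=0\text{ for all }k\notin\mathcal O\},
$$
and let $\Pi_{\mathcal O}$ be the orthogonal projection onto this space. The space is spanned by $\mathbf 1$ and the vectors
$$
h_{jk}=(L^\dagger)^\top(e_j-e_k),\qquad j,k\in\mathcal O.
$$
Its orthogonal complement is $\{L\phi:\phi=0\text{ on }\mathcal O\}$.

**Definition 2** (Leakage). The leakage of agent $i$ to $\mathcal O$ is
$$
\varepsilon_i(\mathcal O)=[\Pi_{\mathcal O}]_{ii}
=\max_{h\in\mathcal W_{\mathcal O},\ \|h\|=1}h(i)^2
=\min_{\phi\text{ constant on }\mathcal O}\|e_i-L\phi\|^2. \tag{3}
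$$
The internal and external leakages of a network are
$$
\varepsilon_{\rm int}=\max_v\max_{i\ne v}\varepsilon_i(\mathcal O_v),\qquad
\varepsilon_{\rm ext}=\max_{|\mathcal O|=2}\max_i\varepsilon_i(\mathcal O).
$$

The three expressions in (3) all equal $\|\Pi_{\mathcal O}e_i\|^2$. The next lemma, proved in the appendix, shows that this quantity is exactly what obfuscation cannot hide.

**Lemma 3.1** (Meaning of leakage). *Consider an eavesdropper as in Definition 1.*

*(a) Under any signals satisfying (2), it can compute $\Pi_{\mathcal O}r$. If the $r^j$ are uncorrelated, with a common mean and unit variance, the $i$th entry of this vector estimates $r^i$ with mean square error $1-\varepsilon_i(\mathcal O)$.*

*(b) If $\Pi_{\mathcal O}r'=\Pi_{\mathcal O}r$, some admissible execution from $r'$, with the same $\alpha$ and $\beta^j$, gives it the same observations.*

*(c) Let the $r^j$ be independent standard Gaussians, and let $\gamma>0$. The agents can independently choose random signals, with $\alpha=\beta^j=0$ and vanishing for $t\ge1$, under which every estimator of $r^i$ has mean square error at least $1-\varepsilon_i(\mathcal O)-\gamma$.*

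Scaling all weights changes the time scale but not the leakage, so speed must be normalized.

**Definition 3** (Speed). Let $\tau=\min\{t\ge0:\|e^{-Lt}-J\|\le1/e\}$. The *settling time* is $T=\bar d\,\tau$. The *asymptotic rate* is $\rho=\min_\lambda\operatorname{Re}\lambda/\bar d$, where $\lambda$ ranges over the nonzero eigenvalues of $L$.

Both quantities describe the underlying Laplacian flow. For undirected graphs, $T=1/\rho$. In general, $\|e^{-Lt}-J\|\le e^{-\lfloor t/\tau\rfloor}$, and we have
$$
T\le\bar d/\hat\lambda_2,\qquad \|L^\dagger\|\le\frac{\tau}{1-1/e}\le1.6\,\tau. \tag{4}
$$

## IV. Privacy preservation evaluation

### A. Lower bounds for all networks

Let $R_{ij}=h_{ij}(i)-h_{ij}(j)$. In an undirected graph, this is the effective resistance.

**Lemma 4.1** (Properties of $h_{ij}$). *For $i\ne j$, the vector $h_{ij}$ attains its maximum at $i$ and its minimum at $j$. The function $R$ is a metric, and $R_{ij}\ge1/d^i$. Moreover,*
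$$
\max\{h_{ij}(i)^2,\,h_{ij}(j)^2\}\ge R_{ij}^2/4. \tag{5}
$$

*Proof.* Let $h=h_{ij}$. Then $L^\top h=e_i-e_j$, and weight balance gives
$$
(L^\top h)(k)=\sum\nolimits_m\mathsf a_{mk}\big(h(k)-h(m)\big).
$$
If $k\ne i$ maximizes $h$, then so does every agent that hears $k$. By strong connectivity, $i$ is a maximizer. The same argument shows that $j$ is a minimizer.

Taking $k=i$ gives $1\le d^iR_{ij}$. Symmetry follows from $h_{ji}=-h_{ij}$. The triangle inequality follows from $h_{ik}=h_{ij}+h_{jk}$ and $R_{ij}=\max h_{ij}-\min h_{ij}$. Inequality (5) is immediate. ∎

**Theorem 4.1** (Fast networks leak). *Every network satisfies*
$$
\varepsilon_{\rm int}\ge\max\Big\{\frac1{7T},\frac1N\Big\},\qquad
\varepsilon_{\rm ext}\ge\max\Big\{\frac1{22\sqrt T},\frac1N\Big\}.
$$
*Every undirected network also satisfies $\varepsilon_{\rm int}\ge1/(22\sqrt T)$.*

*Proof.* The bounds $1/N$ follow from $\mathbf 1\in\mathcal W_{\mathcal O}$.

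*The linear bound.* Let $h=h_{ij}$. Since $h\perp\mathbf 1$ and $e^{-Lt}$ is stochastic,
$$
(1-1/e)\|h\|^2\le h^\top(I-e^{-L\tau})h=\int_0^\tau(e_i-e_j)^\top e^{-Lt}h\,dt\le\tau R_{ij}. \tag{6}
$$
Suppose that some agent $v$ hears both an agent $i$ of minimum degree and another agent $j$. Then $h_{ij}\in\mathcal W_{\mathcal O_v}$ and $i,j\neq v$. By (3), (5) and (6),
$$
\varepsilon_{\rm int}\ge\frac{R_{ij}^2}{4\|h_{ij}\|^2}\ge\frac{R_{ij}}{6.4\,\tau}\ge\frac1{6.4\,\tau d^i}\ge\frac1{7T}.
$$

Otherwise, every agent $v$ that hears a minimum-degree agent $i$ hears nobody else. Then $d^v=\mathsf a_{vi}\le d^i$, so $v$ has minimum degree too. By strong connectivity, the network is a directed ring with equal weights. In this case $\mathcal W_{\mathcal O_v}=\operatorname{span}\{\mathbf 1,e_v\}$, so $\varepsilon_{\rm int}=1/(N-1)$. The bound holds because
$$
T=\frac1{1-\cos(2\pi/N)}\ge\frac{N^2}{2\pi^2}\ge\frac{N-1}7.
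$$

*The square-root bounds.* We claim that every edge $(i,j)$ satisfies
$$
R_{ij}^2\le4\varepsilon\|h_{ij}\|^2, \tag{7}
$$
with $\varepsilon=\varepsilon_{\rm ext}$, and also with $\varepsilon=\varepsilon_{\rm int}$ if the network is undirected. The first case is (5) with $\mathcal O=\{i,j\}$. In the second, $h_{ij}$ lies in both $\mathcal W_{\mathcal O_i}$ and $\mathcal W_{\mathcal O_j}$. Whichever endpoint attains the maximum in (5), the other endpoint can act as the eavesdropper.

Weight balance gives $\sum_{i,j}\mathsf a_{ij}(e_i-e_j)(e_i-e_j)^\top=L+L^\top$. Hence
$$
\sum\nolimits_{i,j}\mathsf a_{ij}\|h_{ij}\|^2=\operatorname{tr}\big((L^\dagger)^\top(L+L^\top)L^\dagger\big)=2\operatorname{tr}L^\dagger. \tag{8}
$$
Let $\Lambda=\sum_{i,j}\mathsf a_{ij}R_{ij}^2$. By (7) and (8), $\Lambda\le8\varepsilon\operatorname{tr}L^\dagger$. Lemma 7.1 in the appendix gives
$$
\operatorname{tr}L^\dagger\le\sqrt{2N\Lambda\|L^\dagger\|},\qquad \Lambda\ge\frac{(N-1)^2}{N\bar d}.
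$$
Combining these with (4) and $N\ge3$, we obtain
$$
\varepsilon\ge\frac{N-1}{8N\sqrt{2\bar d\,\|L^\dagger\|}}\ge\frac1{12\sqrt{3.2\,T}}\ge\frac1{22\sqrt T}.\qquad∎
$$

**Remark 4.1** (Colluders and discrete time). Any two broadcasts are available to at most two agents other than a given target. Thus the bound on $\varepsilon_{\rm ext}$ also applies to two colluding internal eavesdroppers.

The theorem also covers the schemes of [2], [3] with a nonnegative doubly stochastic matrix $I-L$. There $x(k+1)=(I-L)y(k)$ and the perturbations $y(k)-x(k)$ sum to zero. Hence $\sum_kLy(k)=r-\bar r\mathbf 1$, which again discloses $\Pi_{\mathcal O}r$.

### B. Networks that attain the bounds

We superimpose a weakly weighted expander on a ring. The expander sets the speed, and the ring spreads each disclosed quantity over many agents.

**Theorem 4.2** (Tightness). *There is an absolute constant $C$ such that the following exist for all $N\ge3$ and $T_0\ge C$.*

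*(a) An $N$-agent network with at most five out-neighbors per agent, $T\le T_0$, and $\varepsilon_{\rm int}\le C\max\{T_0^{-1},N^{-1}\}$.*

*(b) An undirected $N$-agent network with at most six neighbors per agent, $T\le T_0$, and $\max\{\varepsilon_{\rm int},\varepsilon_{\rm ext}\}\le C\max\{T_0^{-1/2},N^{-1}\}$.*

*Proof.* For $N<200$, rings suffice if $C$ is large. Let $N\ge200$, and let $\ell$ be an integer with $1\le\ell\le N/200$. Take the graph $E$ of (F1). Its Laplacian $L_E$ has norm at most 8.

The square of $E$ has maximum degree at most 16. The $(2\ell+1)$th power of the $N$-cycle has degree at most $6\ell$. By (F2), we can label $E$ by $\mathbb Z_N$ so that distinct vertices at distance at most two in $E$ have cyclic distance greater than $2\ell+1$.

In both networks below, $\mathcal O_v$ consists of $v$, one or both of its ring neighbors, and its neighbors in $E$. Therefore:

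(∗) The part of $\mathcal O_v$ in any window $\{i-\ell,\dots,i+\ell\}$ is a single agent or a subset of $\{v-1,v,v+1\}$.

Let $(Z\phi)(u)=\phi(u-1)$.

(a) Take $L=I-Z+L_E/\ell$. By (4), $T\le5\ell/c_0$. For a target $i$, define
$$
\phi_+(i+k)=1-k/\ell,\qquad\phi_-(i-1-k)=-(1-k/\ell),\qquad0\le k<\ell,
$$
with all other entries zero. Then $\|(I-Z)\phi_\pm-e_i\|=\ell^{-1/2}$ and $\|\phi_\pm\|\le\ell^{1/2}$. Hence $\|L\phi_\pm-e_i\|\le9\ell^{-1/2}$.

Here $v+1\notin\mathcal O_v$. So by (∗), if $v\ne i$, one of $\phi_\pm$ vanishes on $\mathcal O_v$. By (3), $\varepsilon_{\rm int}\le81/\ell$. Choose $\ell=\lfloor\min\{N/200,\,c_0T_0/5\}\rfloor$.

(b) Take $L=2I-Z-Z^\top+L_E/\ell^2$, so that $T\le6\ell^2/c_0$. Let $F(s)=s(1-s/\ell)^2$ on $[0,\ell]$, and $F(s)=0$ for $s>\ell$. Define $\phi_\pm(i\pm k)=-F(k)$ for $0\le k\le\ell$, with all other entries zero.

We have $0\le F\le4\ell/27$ and $|F(1)-1|\le2/\ell$. Also, $F'$ is $(4/\ell)$-Lipschitz on $[0,\infty)$. Therefore
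$$
\|L\phi_\pm-e_i\|\le\Big(\frac4{\ell^2}+\frac{16}\ell\Big)^{1/2}+\frac{32}{27\sqrt\ell}\le\frac6{\sqrt\ell}.
$$
By (∗), one of $\phi_\pm$ vanishes on $\mathcal O_v$ when $v\ne i$. Thus $\varepsilon_{\rm int}\le36/\ell$.

Now let $|\mathcal O|=2$. If neither of $\phi_\pm$ vanishes on $\mathcal O$, then each of their disjoint supports contains one point of $\mathcal O$. Both vectors are negative on their supports, so some convex combination of them is constant on $\mathcal O$. That combination obeys the same error bound, and $\varepsilon_{\rm ext}\le36/\ell$. Choose $\ell=\lfloor\min\{N/200,\sqrt{c_0T_0/6}\}\rfloor$. ∎

Theorems 4.1 and 4.2 establish the table in Section I.

### C. The asymptotic rate

Since $\operatorname{tr}L=N\bar d$, every network has $\rho\le N/(N-1)$. For undirected networks, Theorem 4.1 gives $\varepsilon_{\rm int}\ge\sqrt\rho/22$. One might expect a bound of order $\rho$ for digraphs. The next result, proved in the appendix, shows that this fails even at nearly optimal rates.

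**Theorem 4.3** (Nearly optimal rate with vanishing leakage). *For every $\gamma\in(0,1)$, there are a constant $C_\gamma$ and networks of arbitrarily large size $N$, with all $d^i=1$, such that*
$$
\rho\ge1-\gamma\qquad\text{and}\qquad\varepsilon_{\rm int}\le C_\gamma\frac{\log\log N}{\sqrt{\log N}}.
$$

**Remark 4.2** (The cost is a transient). By Theorem 4.1, these networks have $T\ge1/(7\varepsilon_{\rm int})$. Their Laplacians are far from normal, and the worst-case disagreement persists for a long time before it decays at rate $\rho$. The construction uses an unbounded number of out-neighbors per agent and is not meant as a practical design.

## V. Performance demonstration

The leakage can be computed exactly for three families in which no agent is identifiable in the sense of [1] when $N\ge4$. In each case, $\mathcal W_{\mathcal O_v}$ is spanned by $e_v$ and the functions on the remaining agents listed below.

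| Network | Disclosed functions | $\varepsilon_{\rm int}$ | $T$ |
|---|---|---|---|
| Complete bipartite, $N=2n$ | Constants, and zero-sum vectors on the side opposite $v$ | $1-\frac1n+\frac1{2n-1}$ | $1$ |
| Undirected ring | Affine functions along the path | $\frac{4N-6}{N(N-1)}$ | $\sim\frac{N^2}{2\pi^2}$ |
| Directed ring | Constants | $\frac1{N-1}$ | $\sim\frac{N^2}{2\pi^2}$ |

The graph $K_{3,3}$ appears in [1] as a privacy-preserving topology. On it, every agent can remove $13/15$ of the variance of each neighbor's value, whether the signals are deterministic or random.

Both rings have leakage of order $1/N$. By Theorem 4.1, any undirected network with such leakage needs a settling time of order at least $N^2$. For digraphs, Theorem 4.2(a) achieves it with $T=O(N)$, and this order is optimal.

## VI. Conclusions

With fixed public weights and public admissibility constants, internal leakage $\varepsilon$ requires a settling time of order $\varepsilon^{-2}$ on undirected graphs and $\varepsilon^{-1}$ on weight-balanced digraphs. Both orders are attained once $N$ exceeds a constant multiple of $1/\varepsilon$. The advantage of directed links disappears against an eavesdropper that intercepts two agents. On digraphs, small internal leakage is compatible with a nearly optimal asymptotic rate.

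We have not determined the best constants, or whether Theorem 4.3 holds with boundedly many out-neighbors. Our lower bounds do not cover time-varying weights or secret $\beta^i$.

## VII. Appendix

We begin with two auxiliary results.

**Lemma 7.1** (Auxiliary result 1). *In every network, $\Lambda=\sum_{i,j}\mathsf a_{ij}R_{ij}^2$ satisfies*
$$
\Lambda\ge\frac{(N-1)^2}{N\bar d},\qquad\operatorname{tr}L^\dagger\le\sqrt{2N\Lambda\|L^\dagger\|}.
$$

*Proof.* Let $L_1$ be $L$ with its first row and column removed. By the directed matrix-tree theorem, $\det L_1$ is the total weight of the spanning trees directed toward agent 1. Here the weight of a tree is the product of its edge weights. Draw such a tree with probability proportional to its weight.

We have $L=\sum_{i,j}\mathsf a_{ij}e_i(e_i-e_j)^\top$. After the first coordinate is deleted, the vector $h_{ij}-h_{ij}(1)\mathbf 1$ solves $L_1^\top h=e_i-e_j$. So an edge $(i,j)$ with $i\ne1$ is in the tree with probability
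$$
\mathsf a_{ij}\frac{\partial\log\det L_1}{\partial\mathsf a_{ij}}=\mathsf a_{ij}\big(h_{ij}(i)-h_{ij}(1)\big)\le\mathsf a_{ij}R_{ij}.
$$
Summing and using Cauchy–Schwarz gives $N-1\le\sum\mathsf a_{ij}R_{ij}\le\sqrt{N\bar d\,\Lambda}$. This is the first claim.

The same bound shows that the expected length of the tree in the metric $R$ is at most $\Lambda$. Fix a tree of length at most $\Lambda$. Walk around it, ignoring directions and using each edge twice. Let $t_i\in[0,2\Lambda]$ be the distance walked before the first visit to $i$. Then $R_{ij}\le|t_i-t_j|$.

Cut $[0,2\Lambda]$ into $k$ equal intervals. This partitions the agents into at most $k$ classes. Any point separates at most $|S|^2/4$ pairs of a class $S$, so
$$
\sum_{\{i,j\}\subseteq S}R_{ij}\le\frac{|S|^2\Lambda}{2k}.
$$
Let $Q$ be the orthogonal projection onto the vectors that are constant on each class. Since $L^\dagger\mathbf 1=0$, we have $\operatorname{tr}(L^\dagger Q)\le(k-1)\|L^\dagger\|$. Also,
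$$
I-Q=\sum_S\frac1{|S|}\sum_{\{i,j\}\subseteq S}(e_i-e_j)(e_i-e_j)^\top,
$$
which gives $\operatorname{tr}(L^\dagger(I-Q))\le N\Lambda/(2k)$. The second claim follows on taking $k=\big\lceil\sqrt{N\Lambda/(2\|L^\dagger\|)}\big\rceil$. ∎

For the second result, let $n=2\ell+1$. Let $\mathcal U$ be the disjoint union of two cycles, of lengths $\ell$ and $\ell+1$. Let $Z=Z_0\oplus Z_1$ be the shift $(Z\phi)(u)=\phi(u-1)$ on $\mathcal U$. Mark nodes $o_0$ and $o_1$, one on each cycle, and set
$$
\mathbf a=(e_{o_0}-e_{o_1})/\sqrt2,\qquad M=I-\mathbf a\mathbf a^\top.
$$
Thus $M$ averages the two marked coordinates.

**Lemma 7.2** (Auxiliary result 2). *For all large $\ell$, there are $\eta=\Theta(\ell^{-1/2}\log\ell)$ and a matrix $K\ge0$, with all row and column sums equal to $\eta$, such that $((1-\eta)Z+K)M$ has characteristic polynomial $x^{n-1}(x-1)$.*

*Proof.* Let $\delta=(\log\ell)^2/\ell$ and $H=ZM$. We write $\mathbf O(s)$ for a matrix whose entries are uniformly $O(s)$. We first construct a real matrix with the required spectrum, and then remove its negative entries.

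*Step 1: the spectrum.* The function $\psi(x)=(n-(n-1)x)^{-1/(n-1)}$ is a probability generating function with mean one and $\psi(0)>0$. The corresponding branching process dies out almost surely. The generating function $\Phi$ of its total size satisfies [15]
$$
\Phi(\zeta)=\sum_{k\ge1}p_k\zeta^k=\zeta\,\psi(\Phi(\zeta)),\qquad p_k\ge0,\quad\sum_kp_k=1,\quad p_1=n^{-1/(n-1)}.
$$
It is injective on the closed unit disk, since $\zeta=\Phi/\psi(\Phi)$. If $\zeta^{n-1}=1$, then $\Phi(\zeta)$ is a root of
$$
p(x)=x^n-\frac n{n-1}x^{n-1}+\frac1{n-1}.
$$
Since $p'(x)=nx^{n-2}(x-1)$, the root $\Phi(1)=1$ is double. This accounts for all $n$ roots.

Let $\theta_j=2\pi j/(\ell+1)$. Define a circulant $U$ on the second cycle as follows. It fixes the constants, and for $1\le j\le\ell$ it replaces the eigenvalue $e^{\mathrm i\theta_j}$ of $Z_1$ by
$$
\zeta_j=e^{\mathrm i\pi(2j-1)/\ell}=e^{\mathrm i\theta_j}e^{\mathrm i(\theta_j-\pi)/\ell}.
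$$
The matrix $U$ is real, because $\zeta_{\ell+1-j}=\overline{\zeta_j}$. The eigenvalues of $Z_0\oplus U$ are the $(n-1)$th roots of unity, with 1 repeated. Hence $X=\Phi(Z_0\oplus U)$ is real, has row and column sums one, and has characteristic polynomial $p$.

Set
$$
\mathbf b=\frac{\sqrt2}n\Big(\ell e_{o_0}-(\ell+1)e_{o_1}+\frac{\mathbf 1}n\Big),\qquad P_0=X(I-\mathbf a\mathbf b^\top).
$$
Then $\mathbf b^\top\mathbf 1=0$ and $\mathbf b^\top\mathbf a=1$. Both blocks of $X$ are circulant, and $\mathbf 1^\top(xI-X)^{-1}\mathbf a=0$. It follows that
$$
\mathbf b^\top(xI-X)^{-1}\mathbf a=\frac1n\operatorname{tr}(xI-X)^{-1}=\frac{p'(x)}{np(x)}.
$$
This is a two-sided form of the trace-vector idea in [16]. The matrix determinant lemma now gives
$$
\det(xI-P_0)=p(x)\,x\,\mathbf b^\top(xI-X)^{-1}\mathbf a=x^{n-1}(x-1).
$$
Also, $P_0$ has row and column sums one. Since $P_0\mathbf a=0$, we have $P_0M=P_0$.

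*Step 2: the entries.* For $1\le k\le\ell$, let
$$
s_k=-\frac\pi{\ell+1}\cot\frac{\pi k}{\ell+1}.
$$
Then $s_k\ge-1/k$ and $\sum_k|s_k|=O(\log\ell)$. By discrete Fourier inversion, $\sum_ks_ke^{\mathrm ik\theta_j}$ equals $\mathrm i(\theta_j-\pi)$ for $1\le j\le\ell$, and equals zero for $j=0$. Each entry of a circulant is bounded by the mean modulus of its eigenvalues. Therefore
$$
U=Z_1+\frac1\ell\sum_{k=1}^\ell s_kZ_1^{k+1}+\mathbf O(\ell^{-2}). \tag{9}
$$

Let $\Psi(\zeta)=\Phi(\zeta)-\zeta$ and $\nu=(\log n)/\ell$. On the unit disk, $|\Psi(\zeta)|\le2(1-p_1)|\zeta|\le\nu|\zeta|$. Differentiating the equation for $\Phi$ gives
$$
\Phi'=\frac\Phi\zeta\Big(1+\frac\Phi{n(1-\Phi)}\Big).
$$
Hence $|\Psi'(\zeta)|\le\nu+2/(n|1-\zeta|)$ whenever $|\zeta|<1$ and $|1-\zeta|\ge2\nu$.

Put $j'=\min\{j,\ell+1-j\}$. The chord from $e^{\mathrm i\theta_j}$ to $\zeta_j$ has length at most $\pi/\ell$. If $j'\ge4\log n$, it stays at distance at least $j'/\ell$ from 1, so
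$$
|\Psi(\zeta_j)-\Psi(e^{\mathrm i\theta_j})|=O\Big(\frac\nu\ell+\frac1{\ell j'}\Big).
$$
Each of the remaining $O(\log\ell)$ differences is at most $2\nu$. The differences thus sum to $O(\delta)$, and $\Psi(U)-\Psi(Z_1)=\mathbf O(\delta/\ell)$. With (9), this gives
$$
X=\Phi(Z)+\Big(0\oplus\frac1\ell\sum_{k=1}^\ell s_kZ_1^{k+1}\Big)+\mathbf O(\delta/\ell),\qquad\|X-Z\|_\infty=O(\delta).
$$

Next, $P_0=XM-X\mathbf a(\mathbf b-\mathbf a)^\top$, where
$$
\mathbf b-\mathbf a=-\frac{e_{o_0}+e_{o_1}}{\sqrt2\,n}+\frac{\sqrt2}{n^2}\mathbf 1.
$$
So the entries of $X\mathbf a(\mathbf b-\mathbf a)^\top$ are bounded in absolute value by those of $H/n+\mathbf O(\delta/\ell)$.

Let $m=\lfloor\delta^{-1/2}\rfloor$. The matrices $Z_1^{k+1}$ with $m<k\le\ell$ have disjoint supports, and their coefficients are at least $-1/(\ell m)$. Using $\Phi(Z)\ge p_1Z$, we conclude that $\|P_0-H\|_\infty=O(\delta)$ and
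$$
P_0\ge(1-O(\delta))H-\frac1\ell\sum_{k=1}^m\frac{Z^kH}k-\mathbf O(\sqrt\delta/\ell). \tag{10}
$$

*Step 3: positivity.* Any $k\le\ell$ consecutive nodes of either cycle include its marked node at most once. Hence $H^k\ge Z^k/2$. For $1\le k\le m$, we also have
$$
\|P_0^{k+1}-H^{k+1}\|_\infty\le(1+O(\delta))^{k+1}-1=O(k\delta).
$$
Thus $P_0^{k+1}\ge Z^kH/2-\mathbf O(k\delta)$. Define
$$
P_1=\Big(1-\frac2\ell\sum_{k=1}^m\frac1k\Big)P_0+\frac2\ell\sum_{k=1}^m\frac{P_0^{k+1}}k.
$$
The added powers compensate for the negative sum in (10), with error $\mathbf O(m\delta/\ell)$. Therefore
$$
P_1\ge(1-O(\delta))H-\mathbf O(\sqrt\delta/\ell).
$$
Take $\eta=C'\sqrt\delta$ with $C'$ a large absolute constant, and set $P=(1-\eta/2)P_1+(\eta/2)J$. Then $P\ge(1-\eta)H$ for large $\ell$.

The matrix $P$ has row and column sums one. On $\mathbf 1^\perp$, it is a polynomial without constant term in the nilpotent restriction of $P_0$. So $P$ has characteristic polynomial $x^{n-1}(x-1)$. Finally, let $K=P-(1-\eta)H\ge0$. Since $PM=P$ and $HM=H$, we have $KM=K$, and so $((1-\eta)Z+K)M=P$. ∎

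We now give the deferred proofs.

**Proof of Lemma 3.1.** (a) Algorithm (1) reads $\dot x=-Ly+f+Dg$. Integrating gives
$$
\lim_{t\to\infty}\int_0^tLy\,ds=r+\beta-\bar r\mathbf 1.
$$
Multiplying by $(e_j-e_k)^\top L^\dagger$ yields
$$
\lim_{t\to\infty}\int_0^t(y^j-y^k)\,ds=h_{jk}^\top(r+\beta).
$$
Moreover, $\int_0^te^{-(t-s)}y^j(s)\,ds\to\bar r+\alpha$. So the eavesdropper knows $h^\top r$ for all $h$ in a spanning set of $\mathcal W_{\mathcal O}$. Since $\Pi_{\mathcal O}\mathbf 1=\mathbf 1$, the mean square error is $\|(I-\Pi_{\mathcal O})e_i\|^2=1-\varepsilon_i(\mathcal O)$.

(b) Write $r'-r=L\phi$, with $\phi=0$ on $\mathcal O$. Let $\xi(t)=\max\{1-t,0\}^2$. Change the execution by
$$
\Delta x=\xi L\phi,\qquad\Delta y=-\dot\xi\phi,\qquad\Delta g=\Delta y-\Delta x,\qquad\Delta f=-D\Delta g.
$$
This preserves (1), with initial value $r'$, and preserves (2). We have $\Delta y=0$ on $\mathcal O$. If $\mathcal O=\mathcal O_v$, then $(L\phi)(v)=0$, so the variables of $v$ are unchanged too.

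(c) Let $g^j=s(u^j\xi+w^j\dot\xi)$ and $f^j=-d^jg^j$, where $s>0$ and the $u^j,w^j$ are further independent standard Gaussians. The observations are linear in $(r,u,w)$. By the proof of (b), they do not change along the direction
$$
z=(L\phi,\,-L\phi/s,\,-\phi/s),\qquad\phi=0\text{ on }\mathcal O.
$$
The component of $(r,u,w)$ along $z$ is therefore independent of the observations. So the mean square error is at least $(L\phi)(i)^2/\|z\|^2$.

If $\varepsilon_i(\mathcal O)=1$, there is nothing to prove. Otherwise, choose $L\phi=(I-\Pi_{\mathcal O})e_i$. The bound then tends to $1-\varepsilon_i(\mathcal O)$ as $s\to\infty$. ∎

**Proof of Theorem 4.3.** Take $\ell$ large, and take $K$ and $\eta$ from Lemma 7.2. Let $\sigma=\gamma^{2\ell+2}/(\ell+2)$.

*Construction.* We need sets $S_u\subset\mathbb F_2^q$, for $u\in\mathcal U$, with two properties.

1. Every nontrivial character of $\mathbb F_2^q$ has mean of modulus at most $\sigma$ on every $S_u$.
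2. The zero vector and the elements of all the sets $S_u$ are pairwise distinct, even after their last bits are deleted.

Draw $t=2^{\lfloor q/3\rfloor}$ independent uniform elements for each $u$. By Hoeffding's inequality and a union bound, the probability of failure is at most
$$
2n2^qe^{-t\sigma^2/2}+(nt+1)^22^{-q}.
$$
This is less than one when $q$ is a large enough constant multiple of $\log(n/\sigma)$. So the sets exist with $q=\Theta_\gamma(\ell)$.

Define operators on functions of $(u,z)\in\mathcal U\times\mathbb F_2^q$ by
$$
\begin{aligned}
(\hat Z\phi)(u,z)&=\phi(u-1,z),\\
(\hat K\phi)(u,z)&=\sum_{u'}\frac{K_{uu'}}{|S_{u'}|}\sum_{s\in S_{u'}}\phi(u',z+s),\\
(\hat M\phi)(o_c,z)&=\frac12\sum_{c'\in\{0,1\}}\phi\big(o_{c'},(c,z_1,\dots,z_{q-1})\big),\qquad c\in\{0,1\},
\end{aligned}
$$
with $(\hat M\phi)(u,z)=\phi(u,z)$ for unmarked $u$. The agents form two copies of $\mathcal U\times\mathbb F_2^q$, called layers 0 and 1. Set
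$$
A=\begin{bmatrix}0&\hat M\\(1-\eta)\hat Z+\hat K&0\end{bmatrix},\qquad
A_0=\begin{bmatrix}0&\hat M\\\hat Z&0\end{bmatrix}.
$$
Both matrices are doubly stochastic, and $\|A-A_0\|\le2\eta$. The network has adjacency matrix $A$, Laplacian $L=I-A$, and $N=n2^{q+1}$ agents.

*Rate.* We have $\det(xI-A)=\det(x^2I-B)$, where $B=((1-\eta)\hat Z+\hat K)\hat M$. Let $\mathcal F_k$ be the space of functions that depend only on $(u,z_1,\dots,z_k)$. All three operators preserve each $\mathcal F_k$. On $\mathcal F_0$, the operator $B$ is the matrix of Lemma 7.2.

For $k\ge1$, the operator $\hat M$ acts on $\mathcal F_k/\mathcal F_{k-1}$ as the diagonal matrix $M_0$ that sets the marked coordinates to zero. In the character basis, $B$ therefore acts on this quotient by blocks
$$
(1-\eta)ZM_0+KD_\chi M_0,
$$
where $D_\chi$ is diagonal and $\|D_\chi\|_\infty\le\sigma$ by property 1. Since $(ZM_0)^{\ell+1}=0$, every $x$ with $|x|\ge\gamma^2$ satisfies
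$$
\big\|(xI-(1-\eta)ZM_0)^{-1}\big\|_\infty\le(\ell+1)\gamma^{-2\ell-2}<1/\sigma.
$$
So these blocks have no eigenvalue of modulus at least $\gamma^2$.

Thus $A$ has simple eigenvalues $1$ and $-1$, and all its other eigenvalues have modulus less than $\gamma$. A doubly stochastic matrix with a simple eigenvalue 1 is irreducible. Hence the digraph is strongly connected, and $\rho\ge1-\gamma$.

*Leakage.* Writing the layer first, arrange the agents in *lines*. For $c\in\{0,1\}$ and $z\in\mathbb F_2^q$, line $(c,z)$ is
$$
(0,o_c,z),\ (1,o_c+1,z),\ (0,o_c+1,z),\ \dots,\ (0,o_c-1,z),\ (1,o_c,z).
$$
Each line has at least $2\ell$ agents. Under $A_0$, each agent except the first hears only its predecessor. The lines meet at *junctions*, where the first agents of two outgoing lines each average the last agents of two incoming lines.

Call two distinct lines *related* if their vectors $z$ agree outside the last bit. The two incoming lines of a junction are related, and so are its two outgoing lines.

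Fix $v$ and a unit vector $h\in\mathcal W_{\mathcal O_v}$. Let $w=(I-A_0^\top)h$. Outside $\mathcal O_v$, this vector equals $(A-A_0)^\top h$, so
$$
\sum\nolimits_{k\notin\mathcal O_v}w(k)^2\le4\eta^2. \tag{11}
$$
If $k$ has a successor $k^+$ on its line, then $w(k)=h(k)-h(k^+)$. If $k$ is last on its line, then $w(k)$ is $h(k)$ minus the mean of $h$ at the two first agents following it.

Cut each line into *pieces* after every agent of $\mathcal O_v$. Let $\mu=\lceil1/\eta\rceil$, which is less than $\ell$ for large $\ell$. By (11) and Cauchy–Schwarz, values of $h$ at distance at most $\mu$ within a piece differ by at most $2\eta\sqrt\mu$.

Call a quantity *small* if it is $O(\sqrt\eta)$, with an absolute constant. On a piece with at least $\mu$ agents, $|h|\le\mu^{-1/2}+2\eta\sqrt\mu$, so $h$ is small there. On a shorter piece, it suffices to show that one value is small.

If $v$ is first on its line, then $\mathcal O_v$ consists of $v$ and two last agents. The only short piece is then $\{v\}$.

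Otherwise, $\mathcal O_v$ consists of $v$, its predecessor, and any agents that $v$ hears through $\hat K$. Call a line *free* if it misses $\mathcal O_v$; on a free line, $h$ is small. By property 2, a line that is not free meets $\mathcal O_v$ either in one agent or in $v$ and its predecessor. Moreover, all lines related to it are free. A short piece other than $\{v\}$ is therefore of one of two kinds.

- *It ends a line that is not free, and its last agent $k$ is outside $\mathcal O_v$.* The other incoming line of that junction is free. Let $k'$ be its last agent. Then $h(k)=h(k')+w(k)-w(k')$ is small by (11).
- *It begins a line that is not free, at agent $k$.* The other outgoing line of that junction is free. Let $k'$ be its first agent. At least one of the two incoming lines is free, since they are related. Let $k''$ be its last agent. Then $h(k)=2h(k'')-2w(k'')-h(k')$ is small.

Thus $h(i)^2=O(\eta)$ for every $i\ne v$. By (3), $\varepsilon_{\rm int}=O(\ell^{-1/2}\log\ell)$. Since $\log N=\Theta_\gamma(\ell)$, the theorem follows. ∎
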